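\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\si}{s_{in}}
\newcommand{\Q}{\mathbb{R}_+^2}
\newcommand{\oy}{\overline y}
\newcommand{\uy}{\underline y}

\begin{document}

\title{A Short Proof of the Mairet--Gouz\'e Stabilization Theorem for a Bioreactor with Quantized Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bioreactor with Haldane kinetics whose dilution rate is selected from a quantized measurement of biomass growth. Mairet and Gouz\'e showed that, under three conditions relating the dilution rates to the measurement thresholds, this feedback stabilizes a working point for all positive initial states, whether or not the measurement ranges overlap. We give a short proof of their theorem, with the same hypotheses and for all Filippov solutions. On the mass-balance line, which attracts every trajectory, the conditions force the net growth rate to be positive when the biomass is below its set-point and negative when it is above. One Lyapunov function of the biomass alone then gives both stability and convergence. The proof needs no nullcline, no transition graph, no invariance principle and no knowledge of the open-loop dynamics.
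\end{abstract}

\section{Introduction}

The sensors of a bioprocess often report only a range in which the measured quantity lies. A feedback built on such a sensor is discontinuous, and it is multivalued when the ranges overlap. If growth is inhibited by the substrate, as in anaerobic digestion, the feedback must also keep the culture away from washout, which can be locally stable at the desired dilution rate.

Mairet and Gouz\'e \cite{MG} solved this problem by assigning one dilution rate to each range of the measured biomass growth. Their main result \cite[Prop.~2]{MG} states that three conditions on these rates, (\ref{c1})--(\ref{c3}) below, ensure global stabilization. Their proof, the only one we know of, follows the output from region to region. It locates the nullcline of the output relative to two isolines, using the second derivative of the growth rate on one branch and a double-root computation on the other (Lemmas 2 and 3 there). It then establishes the transitions between regions with LaSalle's theorem (Lemmas 4--6). It ends with the open-loop phase portrait, quoted from \cite{HB}, and with the inclusion of the last region in a basin of attraction, a verification left to the reader.

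In this paper, we replace all these steps by a sign check on a line segment, followed by one Lyapunov estimate. Neither the output nor the growth rate is differentiated, and perfect and uncertain measurements are treated together. The only result that we quote is the basic existence theorem for differential inclusions.

The tools are classical. Attraction to the mass-balance line is the conservation principle of the chemostat \cite{SW}. Sieber et al.\ \cite[Prop.~1]{SRRD} reduce to this line to study a continuous feedback of the substrate concentration. The line also appears in \cite[Sec.~V-C]{MG}, to describe what happens when the conditions fail, and the steady-state productivity $\phi$ used below serves in \cite[Sec.~V-A]{MG} to tune the controller. Our Lyapunov function is Volterra's, familiar in chemostat theory from Hsu's work \cite{Hsu}. Requiring a Lyapunov inequality only on an absorbing set is also a known device, developed for continuous vector fields in \cite{KKK}. What we add is the observation that the conditions of \cite{MG} fix the sign of the net growth rate along the whole segment (Lemma~\ref{lem-sign}), and that this suffices for the discontinuous system.

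Section~\ref{sec-frame} recalls the setting, and Section~\ref{sec-line} describes the output on the mass-balance line. The theorem is proved in Section~\ref{sec-control}. Section~\ref{sec-compl}, which is not needed for that proof, extends it to other kinetics and recovers the transition graph of \cite{MG}.

\section{Framework}\label{sec-frame}

\subsection{Bioreactor model}

The state $\xi=(s,x)\in\Q:=[0,\infty)^2$ consists of the substrate and biomass concentrations. It obeys $\dot\xi=f(\xi,u)$, namely
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot s=u(\si-s)-k\mu(s)x,\\
\dot x=(\mu(s)-u)x,
\end{array}\right.
\end{equation}
where $u$ is the dilution rate and $\mu$ is the Haldane function
\begin{equation}\label{haldane}
\mu(s)=\frac{\bar\mu\, s}{k_S+s+s^2/k_I}.
\end{equation}
All parameters are positive. The function $\mu$ increases strictly on $[0,\bar s]$, where $\bar s=\sqrt{k_Sk_I}$, and then decreases strictly to $0$. As in \cite{MG}, we assume $\bar s<\si$, and initial conditions are taken in the open quadrant $(0,\infty)^2$.

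\subsection{Quantized measurements}

The output is $y(\xi)=\alpha\mu(s)x$, with $\alpha>0$. Given $n\ge2$ and thresholds $0=\uy_1<\dots<\uy_n$ and $\oy_1<\dots<\oy_{n-1}$, the sensor returns an index $i$ such that $\xi\in Y_i$, where
\begin{align*}
Y_i&=\{\xi\in\Q:\uy_i\le y(\xi)\le\oy_i\},\quad i<n,\\
Y_n&=\{\xi\in\Q:\uy_n\le y(\xi)\}.
\end{align*}
Two cases are distinguished in \cite{MG}:
\begin{itemize}
\item (A1), \emph{perfect} measurements: $\uy_{i+1}=\oy_i$ for $i<n$;
\item (A2), \emph{uncertain} measurements: consecutive ranges overlap, and the others are disjoint.
\end{itemize}
We only assume that $\uy_{i+1}\le\oy_i$ for $i<n$, which includes both cases. The regions $Y_i$ are thus closed sets that cover $\Q$.

\subsection{Quantized control}

Fix rates $0<D_1<\dots<D_n<\mu(\bar s)$, and apply $u=D_i$ when the sensor returns $i$. A solution of the closed loop is an absolutely continuous curve in $\Q$ such that, for almost all $t$,
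\begin{equation}\label{incl}
\dot\xi\in H(\xi):=\operatorname{co}\{f(\xi,D_i):\xi\in Y_i\}.
\end{equation}
Under (A1) or (A2), this is the Filippov inclusion of \cite{MG}. Since $f$ is affine in $u$, a solution satisfies (\ref{sys}) for almost all $t$, with $u(t)$ a convex combination of those $D_i$ for which $\xi(t)\in Y_i$.

We use the following existence theorem \cite[\S7]{Fil}. If $H$ is upper semicontinuous on an open set, with nonempty compact convex values, then a local solution starts from each point of this set, and any solution on a bounded time interval that stays in a compact subset can be continued. The theorem applies to (\ref{incl}) on $(0,\infty)^2$, because $f$ is continuous and the $Y_i$ form a finite closed cover.

The next lemma is the usual conservation principle (compare \cite[Lemma~1]{MG}). It concerns the mass-balance error
\[
w(\xi):=s+kx-\si .
\]

\begin{lem}\label{lem-mass}
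Every solution of (\ref{incl}) starting in $(0,\infty)^2$ stays there and extends to all $t\ge0$. Along it, $|w|$ is nonincreasing and tends to $0$.
\end{lem}

\begin{proof}
By (\ref{sys}), $\dot w=-uw$ with $u\ge D_1$. Hence $|w|$ is nonincreasing and $|w(t)|\le|w(0)|e^{-D_1t}$. In particular, $s$ and $x$ are bounded. As $\mu(s)\le\bar\mu s/k_S$, we get $\dot s\ge-Cs$ for some constant $C$, and also $\dot x\ge-D_nx$. On bounded time intervals the solution therefore stays in a compact subset of $(0,\infty)^2$, so it can be continued.
\end{proof}

\section{Model analysis on the mass-balance line}\label{sec-line}

Let $L=\{\xi\in\Q:w(\xi)=0\}$. This closed segment is parametrized by $s\in[0,\si]$, and one of its endpoints is the washout $(\si,0)$. On $L$, the output equals
\[
\phi(s):=\frac{\alpha}{k}\,\mu(s)(\si-s).
\]
For every $c>0$,
\begin{equation}\label{interval}
\{s\ge0:\phi(s)>c\}\ \text{is an interval (possibly empty).}
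\end{equation}
Indeed, the inequality $\phi(s)>c$ reads
\[
\frac{\alpha\bar\mu}{k}\,s(\si-s)-c\left(k_S+s+s^2/k_I\right)>0,
\]
and the left-hand side is a concave quadratic.

For $0<D<\mu(\bar s)$, let $s_a(D)<\bar s<s_b(D)$ be the two roots of $\mu(s)=D$, and set
\[
y_j(D):=\phi(s_j(D))=\frac{\alpha D}{k}\bigl(\si-s_j(D)\bigr),\quad j=a,b.
\]
The point of $L$ with $s=s_a(D)$ is denoted by $\xi_a(D)$. It lies in $(0,\infty)^2$ and satisfies $f(\xi_a(D),D)=0$.

\section{Control with quantized measurements}\label{sec-control}

\subsection{Conditions on the dilution rates}

The set-point is $\xi^*=(s^*,x^*):=\xi_a(D_n)$. The conditions of Mairet and Gouz\'e are
\begin{align}
y_b(D_i)&<\uy_i, && i=1,\dots,n,\label{c1}\\
y_a(D_i)&>\oy_i, && i=1,\dots,n-1,\label{c2}\\
y_a(D_n)&>\oy_{n-1}.\label{c3}
\end{align}
By (\ref{c3}), the only region containing $\xi^*$ is $Y_n$, so $\xi^*$ is an equilibrium of (\ref{incl}).

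\subsection{Net growth in one region}

On $L$, whichever index the sensor returns, the net growth rate $\mu(s)-D_i$ has the sign of $x^*-x$:

\begin{lem}\label{lem-sign}
Assume (\ref{c1})--(\ref{c3}). If $\xi=(s,x)\in L\cap Y_i$ and $x\ne x^*$, then
\[
(x-x^*)(\mu(s)-D_i)<0 .
\]
\end{lem}

\begin{proof}
On $L$ we have $y(\xi)=\phi(s)$ and $k(x^*-x)=s-s^*$. So we must show that $\mu(s)-D_i$ has the sign of $s-s^*$.

If $s\ge s_b(D_i)$, then $\mu(s)\le D_i$ and $0\le\si-s\le\si-s_b(D_i)$. This gives $\phi(s)\le y_b(D_i)<\uy_i$ by (\ref{c1}), which contradicts $\xi\in Y_i$. Hence $s<s_b(D_i)$, and $\mu(s)-D_i$ has the sign of $s-s_a(D_i)$.

For $i=n$, this is the claim. For $i<n$, consider the interval (\ref{interval}) with $c=\oy_i$. It contains $s_a(D_i)$ by (\ref{c2}), and it contains $s^*$ by (\ref{c3}), since $\oy_i\le\oy_{n-1}$. It does not contain $s$, since $\xi\in Y_i$. Therefore $s-s_a(D_i)$ and $s-s^*$ have the same nonzero sign.
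\end{proof}

\subsection{Global dynamics}

We can now prove the theorem of \cite[Prop.~2]{MG}.

\begin{prop}[Mairet--Gouz\'e]\label{prop-main}
Assume (\ref{c1})--(\ref{c3}), with perfect or uncertain measurements. Then $\xi^*=\xi_a(D_n)$ is globally asymptotically stable for (\ref{incl}) on $(0,\infty)^2$. That is, every solution converges to $\xi^*$, and all solutions starting close enough to $\xi^*$ remain in any prescribed neighborhood of it.
\end{prop}

\begin{proof}
For $x>0$, let
\[
V(x)=x-x^*-x^*\ln(x/x^*).
\]
This function is strictly convex with minimum $V(x^*)=0$, so $V(x)\to0$ if and only if $x\to x^*$. Along a solution, for almost all $t$,
\begin{equation}\label{vdot}
\dot V=(x-x^*)(\mu(s)-u).
\end{equation}

Fix $\varepsilon>0$. We claim that there is $\delta\in(0,\varepsilon]$ such that, for all $i$ and all $\xi\in Y_i$ with $x>0$, $V(x)\ge\varepsilon$ and $|w(\xi)|\le\delta$,
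\begin{equation}\label{margin}
(x-x^*)(\mu(s)-D_i)\le-\delta .
\end{equation}
If not, choose a counterexample $\xi_m$ for each $\delta=\varepsilon/m$, $m\ge1$. These points are bounded, because $w(\xi_m)\to0$. Along a subsequence, the index $i$ is constant and $\xi_m$ converges to some $\xi$ in the closed set $Y_i$. This limit lies on $L$, has $x\ne x^*$ because $V(x_m)\ge\varepsilon$, and satisfies $(x-x^*)(\mu(s)-D_i)\ge0$. This contradicts Lemma~\ref{lem-sign}.

Now take any solution, and any time $t_0$ with $|w(t_0)|\le\delta$. By Lemma~\ref{lem-mass}, such a time exists and $|w|\le\delta$ from then on. Since $u(t)$ is a convex combination of the $D_i$ with $\xi(t)\in Y_i$, (\ref{vdot}) and (\ref{margin}) give $\dot V\le-\delta$ for almost all $t\ge t_0$ at which $V\ge\varepsilon$. Thus $V$ cannot cross the level $\varepsilon$ upwards, and for all $t\ge t_0$,
\[
V(x(t))\le\max\{\varepsilon,\ V(x(t_0))-\delta(t-t_0)\}.
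\]
Consequently, every solution enters the set
\[
N_\varepsilon=\{\xi\in(0,\infty)^2: V(x)\le\varepsilon,\ |w(\xi)|\le\delta\},
\]
and no solution leaves it. The sets $N_\varepsilon$ are neighborhoods of $\xi^*$. They shrink to $\xi^*$ as $\varepsilon\to0$, because $\delta\le\varepsilon$ and $s-s^*=w-k(x-x^*)$. This proves both convergence and stability.
\end{proof}

Washout needs no separate treatment. The logarithm in $V$ cancels the factor $x$ in $\dot x$, and Lemma~\ref{lem-sign} includes the endpoint $(\si,0)$ of $L$. This is why the margin in (\ref{margin}) persists as $x\to0$.

\section{Further properties of the control law}\label{sec-compl}

\subsection{Other growth rates}

Apart from the shape of $\mu$, Formula (\ref{haldane}) was used only for a linear upper bound on $\mu$ and for (\ref{interval}). Proposition~\ref{prop-main} therefore holds, with the same proof, for every continuous $\mu\ge0$ such that:
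\begin{itemize}
\item $\mu(s)\le Ms$ for some constant $M$;
\item $\mu$ increases strictly on $[0,\bar s]$ and decreases strictly to $0$ on $[\bar s,\infty)$, for some $\bar s\in(0,\si)$;
\item the productivity $\phi$ satisfies (\ref{interval}).
\end{itemize}

\subsection{Transitions between regions}

The proof in \cite{MG} also shows that the regions are visited in increasing order. We did not need this, but it can be recovered in a few lines. The argument below obtains the monotonicity of the output \cite[Lemma~3]{MG} from the convexity of $1/\mu$.

\begin{prop}\label{prop-order}
Assume Haldane kinetics (\ref{haldane}) and (\ref{c1})--(\ref{c3}). Along every solution of (\ref{incl}) in $(0,\infty)^2$, we have $\dot y>0$ for almost all $t$ at which $y<y_a(D_n)$.
\end{prop}

\begin{proof}
Let $\xi\in Y_i\cap(0,\infty)^2$ with $y=y(\xi)<y_a(D_n)$, and write $D=D_i$. It suffices to show that $\dot y>0$ in the direction $f(\xi,D)$, since this passes to convex combinations. The conditions give $y_b(D)<y<y_a(D)$. Equivalently, $\sigma:=\si-ky/(\alpha D)$ lies in $(s_a(D),s_b(D))$, so $\mu(\sigma)>D$. Moreover, $\dot s=D(\sigma-s)$.

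The function $\nu(s):=1/\mu(s)=(k_S/s+1+s/k_I)/\bar\mu$ is convex on $(0,\infty)$, so it lies above its tangents. Taking the logarithmic derivative of $y=\alpha x/\nu(s)$, we get
\begin{align*}
\nu(s)\,\frac{\dot y}{y}&=1-D\bigl[\nu(s)+\nu'(s)(\sigma-s)\bigr]\\
&\ge1-D\nu(\sigma)>0.\qedhere
\end{align*}
\end{proof}

By (\ref{c3}), all the thresholds are below $y_a(D_n)$, so they can only be crossed upwards. Since $y\to y_a(D_n)$ by Proposition~\ref{prop-main}, each threshold above the initial output is crossed exactly once. After a finite time, $y>\oy_{n-1}$ and the dilution rate stays equal to $D_n$.

\section{Conclusion}

The conditions of Mairet and Gouz\'e have a direct meaning on the mass-balance line. Condition (\ref{c1}) prevents the rate $D_i$ from being applied at or beyond the inhibited root $s_b(D_i)$. Conditions (\ref{c2}) and (\ref{c3}) prevent it, for $i<n$, from being applied between its own working point and the set-point. On this line the biomass is thus always driven towards $x^*$, and global stability follows by compactness. The argument relies on the exact balance $\dot w=-uw$, so it does not cover models with biomass mortality or retention.

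\end{document}
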